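\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\R}{{\bf R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\dv}{\operatorname{div}}

\title{Transportation Distance and the Stable Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\nu$ be a strictly $\alpha$-stable law on $\R^d$, $0<\alpha<2$, whose L\'evy measure is not carried by a closed half-space. We show that centered and normalized sums of i.i.d.\ vectors converge to $\nu$ in transportation distance as soon as one summand is at finite distance from $\nu$. The cost $C(|x-y|)$ may grow arbitrarily fast: $C$ is continuous and non-decreasing, $C(0)=0$, and $C(x)/x^\alpha$ is eventually positive and non-decreasing. For the Wasserstein distances $W_p$, $\max(1,\alpha)\le p\le\infty$, finiteness is necessary and sufficient, and for $W_\infty$ we find the exact worst-case rate. The $W_\infty$ theorem fails for Gaussian limits and, when $1<\alpha<2$, for non-degenerate limits that violate the half-space hypothesis.
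\end{abstract}

\section{Introduction}

Let $C:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, with $C(0)=0$, and put $c(x,y)=C(|x-y|)$ for $x,y\in\R^d$. Two probability measures $\mu$ and $\nu$ on $\R^d$ can be compared through
$$T_c(\mu,\nu)=\inf \E c(X,Y),$$
where $(X,Y)$ runs over the couplings of $\mu$ and $\nu$. Minimizing $\|X-Y\|_p$ instead gives the Wasserstein distance $W_p(\mu,\nu)$, $1\le p\le\infty$. We assume no moments and allow the value $+\infty$. Since $T_c\le C(W_\infty)$, convergence in $W_\infty$ implies convergence for all costs at once.

Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $S_n=X_1+\dots+X_n$. Let $Y$ have a strictly $\alpha$-stable law $\nu$, which means that $\nu^{*t}$ is the law of $t^{1/\alpha}Y$ for every $t>0$. (For $\alpha\ne1$, every stable law is a translate of such a law.) Given $b\in\R^d$, write
$$\mu_n=\mbox{ the law of }\ n^{-1/\alpha}(S_n-nb).$$
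We ask for which costs, and for which $\mu$, the laws $\mu_n$ converge to $\nu$.

When the cost is integrable against the limit, the question reduces to the convergence of moments. This was shown by Bickel and Freedman \cite{BF} for $W_p$, $p<\infty$. Ekisheva and Houdr\'e \cite{EH} gave a sufficient condition of the same kind for general $C$, and used it to study the Gaussian case $\alpha=2$ with costs of polynomial and faster growth. For $\alpha<2$ such criteria do not apply once $C$ grows like $x^\alpha$, because $\E|Y|^\alpha=\infty$.

For stable limits, much of the recent work concerns costs below this threshold. Stein's method gives rates in $W_1$ for $1<\alpha<2$; see Xu \cite{Xu}, Chen, Nourdin and Xu \cite{CNX} and, in several dimensions, Chen, Nourdin, Xu and Yang \cite{CNXY}. For Pareto summands on the line the rate is $n^{1-2/\alpha}$. Concave costs with $\alpha\le1$ are treated in \cite{CNXYZ}, and L\'evy processes in small time in \cite{GKM}.

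Above the threshold, Johnson and Samworth \cite{JS} proved on the line that
\begin{equation}\label{js}
W_p(\mu,\nu)<\infty,\quad \alpha<p\le2\quad\Longrightarrow\quad W_p(\mu_n,\nu)=O(n^{1/p-1/\alpha}).
\end{equation}
They couple each $X_i$ with a stable variable $Y_i$ and add the errors $D_i=X_i-Y_i$. For $2<p<\infty$ this coupling gives only $n^{1/2-1/\alpha}$. For $p=\infty$ it gives $n^{1-1/\alpha}$, which does not tend to zero if $\alpha\ge1$.

We construct a different coupling. Its error is, almost surely, at most a constant times the \emph{largest} of the $|D_i|$, plus a deterministic term (Theorem 2). The limit may be any strictly stable law with $\alpha<2$ whose L\'evy measure is not carried by a closed half-space; no regularity of that measure is needed. For these limits we obtain the following results.

(a) If $C(x)/x^\alpha$ is eventually positive and non-decreasing, then $T_c(\mu,\nu)<\infty$ implies $T_c(\mu_n,\nu)\to0$ for a suitable $b$. There is no doubling condition, nor any other upper bound on $C$ (Theorem 3).

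(b) For $\max(1,\alpha)\le p\le\infty$, the laws attracted to $\nu$ in $W_p$ are exactly those with $W_p(\mu,\nu)<\infty$. In $W_\infty$ the rate is $n^{-1/\alpha}$, $n^{-1}\log n$ or $n^{1-2/\alpha}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$, and each rate is attained by some $\mu$ (Theorem 4).

Thus, for two-sided Pareto summands with $\alpha>1$, the known bound on the mean error holds for the error itself, with probability one. Nothing like this is true for Gaussian limits, or for $\alpha>1$ without the half-space hypothesis (Theorem 5). To our knowledge, convergence in $W_\infty$ for $\alpha\ge1$ and the necessity in (b) are new even on the line. All proofs are in Section 4.

\section{Approximation in Transportation Distance}

Except in Section 3.3, we assume $0<\alpha<2$. The L\'evy measure of $\nu$ is the image of $\alpha s^{-1-\alpha}ds\,\sigma(d\theta)$ under $(s,\theta)\mapsto s\theta$, where $\sigma$ is a finite measure on the unit sphere (Sato \cite{Sato}, Section 14). We call the strictly stable law $\nu$ \emph{non-extremal} if $\sigma$ is not concentrated on a closed hemisphere. On the line this says that both tails are heavy; the same restriction appears in the entropic limit theorem of Bobkov, Chistyakov and G\"otze \cite{BCG}. Every symmetric $\nu$ that is not carried by a hyperplane is non-extremal.

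Let $q_t$ be the density of $\nu^{*t}$, and let $q=q_1$. Our first result says that the size of $q$ is determined everywhere by at most $d$ large jumps.

\medskip
\noindent
{\bf Theorem 1.} {\it Let $\nu$ be non-extremal, and let $\rho$ be the restriction of its L\'evy measure to $\{|x|>1\}$. There are constants $M>d$ and $K$ such that, with $\omega(x)=(1+|x|)^{-M}$,
\begin{equation}\label{two}
K^{-1}q\le\sum_{j=0}^d\rho^{*j}*\omega\le Kq.
\end{equation}
Moreover, for all $x,h\in\R^d$ and $s,t>0$,}
\begin{align}
q_t(x+h)&\le K(1+t^{-1/\alpha}|h|)^Mq_t(x),\label{shift}\\
|\nabla^kq_t|&\le Kt^{-k/\alpha}q_t,\qquad k=1,2,3,\label{grad}\\
q_s&\le K\max(s/t,t/s)^Mq_t,\label{time}\\
\int_{|y|>t^{1/\alpha}}q_t(x-y)q_s(y)\,dy&\le K\,\frac st\,q_t(x),\qquad s\le t.\label{jump}
\end{align}

\noindent
{\bf Remark 1.} These estimates are classical for isotropic laws, where $q(x)$ is of order $(1+|x|)^{-d-\alpha}$. For singular $\sigma$ the decay of $q$ depends on the direction and can be very irregular; see Pruitt and Taylor \cite{PT} and Watanabe \cite{Wat}. The latter paper contains polynomial lower bounds like the one used in our proof. We know of no reference for \eqref{two}--\eqref{jump} with general $\sigma$.

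\medskip
We can now state the coupling theorem.

\medskip
\noindent
{\bf Theorem 2.} {\it Let $\nu$ be non-extremal. Let $(X_i,Y_i)$ be independent copies of a coupling $(X,Y)$ of $\mu$ and $\nu$. Put $D=X-Y$ and $D_i=X_i-Y_i$, and assume that $H=\sup_{t>0}t^\alpha\PP(|D|>t)<\infty$. Let $1\le r\le n^{1/\alpha}$, and set
$$m_r=\E D\one_{\{|D|\le r\}},\qquad D'=D\one_{\{|D|\le r\}}-m_r.$$
Suppose that
\begin{align}
n\PP(|D|>t)&\le(r/t)^\alpha\quad\mbox{for all }t\ge r,\label{h1}\\
n\E\Big[|D'|\min\big\{1,n^{-1/\alpha}(|Y|+|D'|)\big\}\Big]&\le r.\label{h2}
\end{align}
Then, on an extension of the probability space, there is a vector $Z_n$ with law $\nu$ such that
\begin{equation}\label{main}
|S_n-nm_r-n^{1/\alpha}Z_n|\le K\max\{r,|D_1|,\dots,|D_n|\}\quad\mbox{almost surely}.
\end{equation}
The constant $K$ depends only on $\nu$ and $H$.}

\medskip
If $\E|D|^\alpha<\infty$, then for each $\varepsilon\in(0,1)$ the hypotheses hold with $r=\varepsilon n^{1/\alpha}$ for all large $n$; this is checked in the proof of Theorem 3.

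The bound \eqref{main} has no exceptional event. The errors $D_i$ do occasionally accumulate, but Theorem 1 shows that the mass involved is controlled by $q_n$ in \emph{every} region of space. Instead of carrying this mass a long way, we move the surrounding mass a short way.

\section{Applications to the Stable Limit Theorem}

When a coupling $(X,Y)$ is specified, we take $b=\E(X-Y)$ if $X-Y$ is integrable, and $b=0$ otherwise. In Theorems 3 and 4 this means $b=\E X$ whenever $\alpha>1$.

\subsection{General costs}

\noindent
{\bf Theorem 3.} {\it Let $\nu$ be non-extremal. Let $C$ be continuous and non-decreasing, with $C(0)=0$, and suppose that $C(x)/x^\alpha$ is positive and non-decreasing on some half-line $[x_0,\infty)$. If $\E C(\delta|X-Y|)<\infty$ for some $\delta>0$ and some coupling $(X,Y)$ of $\mu$ and $\nu$, then $T_c(\mu_n,\nu)\to0$.}

\medskip
The costs $e^x-1$, $e^{x^2}-1$ and $\exp(e^x)-e$ are all covered. Applying the theorem to $\mu_m$ gives an alternative: either $T_c(\mu_m,\nu)=\infty$ for every $m$, or, for a suitable $b$, the distance tends to zero along the multiples of some $m$.

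\subsection{Wasserstein distances}

For these distances we can identify the domain of attraction and give rates. Define $p'$ by $1/p+1/p'=1$, and put
$$
\varepsilon_n=\begin{cases}
n^{1/p-1/\alpha},&p'>\alpha,\\
n^{1-2/\alpha}(\log n)^{1/\alpha},&p'=\alpha,\\
n^{1-2/\alpha},&p'<\alpha.
\end{cases}
$$

\medskip
\noindent
{\bf Theorem 4.} {\it Let $\nu$ be non-extremal, and let $\max(1,\alpha)\le p\le\infty$.}

(i) {\it The following conditions are equivalent:}

\qquad (a) {\it $W_p(\mu_n,\nu)\to0$ for some $b$;}

\qquad (b) {\it $W_p(\mu_m,\nu)<\infty$ for some $m$;}

\qquad (c) {\it $W_p(\mu,\nu)<\infty$.}

(ii) {\it If $p>\max(1,\alpha)$ and $(X,Y)$ is a coupling with $\|X-Y\|_p<\infty$, then $W_p(\mu_n,\nu)=O(\varepsilon_n)$.}

(iii) {\it For $p=\infty$, there are a law $\mu$ satisfying {\rm(c)} and a constant $\delta>0$ such that $W_\infty(\mu_n,\nu)\ge\delta\varepsilon_n$ for all large $n$ and all $b$.}

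\medskip
So the rate \eqref{js} extends from $p\le2$ to all $p<\alpha/(\alpha-1)$ if $\alpha>1$, and to all finite $p$ if $\alpha\le1$. Other norming constants give nothing new. If the law of $(S_m-b_m)/a_m$ is at finite $W_p$-distance from $\nu$ for one $m$, then (i) shows that $\mu$ is at finite distance from a dilate of $\nu$.

A bound in $W_\infty$ also controls relative errors, including in regions that the sum can reach only by several large jumps. Write $B(x,\delta)$ for the closed ball with center $x$ and radius $\delta$.

\medskip
\noindent
{\bf Corollary 1.} {\it Let $\nu$ be non-extremal, let $\|X-Y\|_\infty<\infty$, and take $\varepsilon_n$ with $p=\infty$. There is a constant $K$ such that, for $n\ge2$ and $K\varepsilon_n\le\delta\le1$,}
$$\sup_{x\in\R^d}\left|\frac{\mu_n(B(x,\delta))}{\nu(B(x,\delta))}-1\right|\le\frac{K\varepsilon_n}{\delta}.$$

\medskip
\noindent
{\bf Example 1.} Let $d=1$, $1\le\alpha<2$ and $c_\pm=\sigma(\{\pm1\})>0$. Then $\PP(\pm Y>x)=c_\pm x^{-\alpha}+O(x^{-2\alpha})$ (Zolotarev \cite{Zol}, Chapter 2). Comparing quantiles, and using Theorem 4, we see that $\mu$ is attracted to $\nu$ in $W_\infty$ if and only if
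$$\PP(\pm X>x)=c_\pm x^{-\alpha}+O(x^{-\alpha-1}),\qquad x\to\infty.$$
This covers the two-sided Pareto laws, Student's law with $\alpha$ degrees of freedom, and the law on the non-zero integers with weights proportional to $|k|^{-1-\alpha}$.

\medskip
\noindent
{\bf Example 2.} Let $X=U/|U|^3$, where $U$ is uniform on the unit ball of $\R^3$. Then $n^{-2/3}S_n$ is the gravitational field, at the center of a ball of radius $n^{1/3}$, of $n$ unit masses placed independently and uniformly in it. The limit is Holtsmark's isotropic law, with $\alpha=3/2$. We have $\PP(|X|>x)=x^{-3/2}$ for $x\ge1$, while $\PP(|Y|>x)=x^{-3/2}+O(x^{-3})$ (Kolokoltsov \cite{Kol}). The radial quantile coupling therefore has bounded error. Hence the field can be coupled with a Holtsmark vector so that the two differ by at most $Kn^{-1/3}$, with probability one.

\subsection{Gaussian and extremal limits}

Here we also allow $\alpha=2$, that is, a centered Gaussian $\nu$. When $\alpha>1$, a single light-tailed direction makes the $W_\infty$-distance diverge.

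\medskip
\noindent
{\bf Theorem 5.} {\it Let $u$ be a unit vector. Suppose that $\alpha=2$, or that $1<\alpha<2$ and $\sigma$ is concentrated on $\{\theta:\langle u,\theta\rangle\le0\}$. If the law of $\langle u,X_1\rangle$ is not a translate of the law of $\langle u,Y\rangle$, then there is $\delta>0$ such that $W_\infty(\mu_n,\nu)\ge\delta n^{1-1/\alpha}$ for all $n$ and all $b$.}

\medskip
\noindent
{\bf Corollary 2.} {\it Let $\nu$ be strictly $\alpha$-stable, $0<\alpha\le2$, and not carried by an affine hyperplane. Then $\nu$ attracts in $W_\infty$ every law at finite $W_\infty$-distance from it if and only if either $\alpha\le1$, or $1<\alpha<2$ and $\nu$ is non-extremal.}

\section{Proofs}

We identify a density with the measure it defines. Divergences are taken in the sense of distributions. The letter $K$ stands for constants that may change from line to line.

\begin{proof}[{\bf Proof of Theorem 1.}]
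Let $\rho_\theta$ be the image of $\alpha s^{-1-\alpha}\one_{\{s\ge1\}}ds$ under $s\mapsto s\theta$, so that $\rho=\int\rho_\theta\,\sigma(d\theta)$. The key is a quantitative form of Carath\'eodory's theorem on cones: for any unit vectors $\theta_0,\dots,\theta_d$,
\begin{equation}\label{car}
\rho_{\theta_0}*\dots*\rho_{\theta_d}\le2^{d(1+\alpha)}\sum_{i=0}^d\delta_{\theta_i}*\Big(\mathop{\ast}_{j\ne i}\rho_{\theta_j}\Big).
\end{equation}
Choose $v\in\R^{d+1}\setminus\{0\}$ with $\sum v_j\theta_j=0$. The line through $s\in O=[1,\infty)^{d+1}$ with direction $v$ meets $O$ in a segment or a half-line. Let $s'$ be an endpoint nearest to $s$. Then $s'_i=1$ for some $i$ with $v_i\ne0$. Also $2s-s'\in O$, so $s_j\ge s'_j/2$ for all $j$.

Partition $O$ according to the index $i$. On the $i$th part, $s'_j=s_j-(s_i-1)v_j/v_i$, so the change of variables $s\mapsto(s_i,(s'_j)_{j\ne i})$ is a shear with Jacobian one. Furthermore,
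$$\sum_js_j\theta_j=\theta_i+\sum_{j\ne i}s'_j\theta_j,\qquad
\prod_{j\ne i}s_j^{-1-\alpha}\le2^{d(1+\alpha)}\prod_{j\ne i}(s'_j)^{-1-\alpha}.$$
Integrating out $s_i$ proves \eqref{car}.

Fix any sufficiently large $M$, and put $Q=\sum_{j=0}^d\rho^{*j}*\omega$. We have $\omega(x+h)\le(1+|h|)^M\omega(x)$. Integrating \eqref{car} in the $\theta_j$ therefore gives $\rho^{*(d+1)}*\omega\le K\rho^{*d}*\omega$. Hence
\begin{equation}\label{Q}
Q(x+h)\le(1+|h|)^MQ(x),\qquad\rho*Q\le KQ.
\end{equation}

Let $Y(t)$ be the L\'evy process with $Y(1)\sim\nu$, and let $\xi(t)$ be what remains after its jumps larger than one are removed. The modulus of the characteristic function of $\xi(t)$ is at most $e^{2t\rho(\R^d)}|\widehat{q_t}|$, which decays faster than any power because the support of $\sigma$ spans $\R^d$. The characteristic exponent is smooth, with derivatives of polynomial growth, because the jumps are bounded. So $\xi(t)$ has a Schwartz density $a_t$, and
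\begin{equation}\label{dec}
q_t=e^{-t\rho(\R^d)}\sum_{j\ge0}\frac{t^j}{j!}\,a_t*\rho^{*j}.
\end{equation}
By \eqref{Q} and \eqref{dec}, $|\nabla^kq|\le KQ$ for $0\le k\le3$.

For the lower bound, note that the origin is interior to the convex hull of the support of $\sigma$. Hence there are $\delta>0$ and sets $U_1,\dots,U_k$ of positive $\sigma$-measure such that the convex hull of any points $\theta_i\in U_i$ contains $B(0,\delta)$. Apply this to $x-\sum\theta_i$. Every $x$ can then be written as $\sum s_i\theta_i$ with $1\le s_i\le K(1+|x|)$. Letting each $s_i$ increase by at most $\epsilon/k$, we get
$$\rho^{*k}(B(x,\epsilon))\ge K_\epsilon^{-1}(1+|x|)^{-k(1+\alpha)}\qquad\mbox{for each }\epsilon>0.$$
The density $a_{1/2}$ is bounded below on some ball, so $q_{1/2}\ge\omega/K$ provided $M\ge k(1+\alpha)$. Since $\omega*a_{1/2}\ge\omega/K$, another use of \eqref{dec} gives $q=q_{1/2}*q_{1/2}\ge Q/K$. This proves \eqref{two}, and \eqref{shift} and \eqref{grad} follow by scaling.

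Let $0<\tau\le1$. The cumulants of $\xi(\tau)$ are proportional to $\tau$, so $\E|\xi(\tau)|^{2m}\le K\tau$ for a fixed integer $m\ge M/2$. Separating the event that there is no large jump, and using \eqref{Q}, we obtain
\begin{align*}
\frac{\E[Q(x-Y(\tau));\,|Y(\tau)|>1]}{Q(x)}
&\le\E[(1+|\xi(\tau)|)^M;\,|\xi(\tau)|>1]\\
&\quad+(e^{K\tau}-1)\E(1+|\xi(\tau)|)^M\le K\tau.
\end{align*}
With $\tau=s/t$, scaling turns this into \eqref{jump}. Together with \eqref{shift} and $\PP(|Y(\tau)|\le1)\ge\PP(|Y|\le1)>0$, it also shows that $q/K\le q_{1+\tau}\le Kq$. Scaling and iteration give \eqref{time} with some exponent, and we take $M$ at least that large.
\end{proof}

We need two lemmas that bound $W_\infty$ in terms of a flux. The first is a form of the flow argument of Dacorogna and Moser \cite{DM}.

\medskip
\noindent
{\bf Lemma 1.} {\it If $f_0,f_1$ are probability densities with $f_0-f_1=\dv J$ and $|J|\le r\min(f_0,f_1)$, then $W_\infty(f_0,f_1)\le r$.}

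\begin{proof}
Let $F$ be a closed set, $F^r$ its closed $r$-neighborhood, and $g(x)=(1-\operatorname{dist}(x,F)/r)_+$. Since $J$ is integrable, bounded Lipschitz test functions are allowed. Thus
$$\int g(f_1-f_0)=\int\nabla g\cdot J\le\int_{F^r\setminus F}\min(f_0,f_1)\le\int_{F^r\setminus F}\big(gf_1+(1-g)f_0\big).$$
Rearranging gives $\int_Ff_1\le\int_{F^r}f_0$. By Strassen's theorem \cite{Str}, this inequality for all closed $F$ yields a coupling at distance at most $r$.
\end{proof}

Let $\Gamma$ be a finite signed measure on pairs $(y,z)\in\R^d\times\R^d$, viewed as a position and a displacement. Denote by $\Gamma^0$ and $\Gamma^1$ its images under $(y,z)\mapsto y$ and $(y,z)\mapsto y+z$. With $L=M+d+2$, put
$$[\Gamma]_{\ell,t}=\sup_x\frac1{\ell^dq_t(x)}\int_{|y-x|\le\ell}(1+|z|/\ell)^L\,d|\Gamma|(y,z).$$

\medskip
\noindent
{\bf Lemma 2.} {\it Let $\nu$ be non-extremal, and let $0<\ell\le\kappa t^{1/\alpha}$. Suppose that a probability measure $\eta$ satisfies
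$$q_t-\eta=\dv J+\Gamma^0-\Gamma^1,\qquad|J|\le\kappa\ell q_t,\qquad[\Gamma]_{\ell,t}\le\kappa.$$
Then $W_\infty(\eta,q_t)\le K\ell$, where $K$ depends only on $\nu$ and $\kappa$.}

\begin{proof}
After a dilation, $\ell=1$. Then $q_t(x+h)\le K(1+|h|)^Mq_t(x)$. Let $u$ be the uniform density on the unit ball. The density $\bar q=q_t*u$ is comparable to $q_t$, and $\bar q-\eta*u=\dv\bar J$, where
$$\bar J(x)=J*u(x)+\int z\int_0^1u(x-y-sz)\,ds\,d\Gamma(y,z).$$
If $u(x-y-sz)\ne0$ and $|x'-y|\le1$, then $1+|x-x'|\le3(1+|z|)$. Therefore
$$|z|\,u(x-y-sz)\le K(1+|z|)^L\int_{|x'-y|\le1}(1+|x-x'|)^{1-L}dx'.$$
By Fubini's theorem, the second term of $\bar J(x)$ is bounded by
$$K\int(1+|x-x'|)^{1-L}q_t(x')\,dx'\le Kq_t(x).$$
So $|\bar J|\le K_1\bar q$ for some constant $K_1$.

A second smoothing provides the lower bound that Lemma 1 requires. Let $\epsilon=1/(4K_1)$, $R\ge2$ and $\psi(x)=(e^{-\epsilon|x|}-e^{-\epsilon R})_+$. Then $\bar q*\psi\ge\bar q/K$, with $K$ independent of $R$, and $|\nabla\psi|\le\epsilon\psi+\epsilon e^{-\epsilon R}\one_{B(0,R)}$. For $R$ large enough,
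$$\bar q*|\nabla\psi|\le\epsilon\,\bar q*\psi+K\epsilon e^{-\epsilon R}R^{M+d}\,\bar q\le2\epsilon\,\bar q*\psi.$$
Fix such an $R$, and normalize $\psi$ to have integral one. Set $f_0=\bar q*\psi$ and $f_1=\eta*u*\psi$. Then $f_0-f_1=\dv(\bar J*\psi)$, so $|f_0-f_1|\le K_1\bar q*|\nabla\psi|\le f_0/2$. It follows that $|\bar J*\psi|\le K_1f_0\le2K_1\min(f_0,f_1)$. By Lemma 1, $W_\infty(\eta,q_t)\le2K_1+2(R+1)$.
\end{proof}

Fix a Schwartz probability density $\phi$ that is positive on $B(0,1)$ and whose Fourier transform is supported in $B(0,1)$. (Square the Fourier transform of a smooth, even, non-negative bump supported in $B(0,1/2)$, and normalize.) Fix also a real Schwartz function $\chi$ whose Fourier transform equals one on $B(0,1)$, so that $\phi*\chi=\phi$.

For $F\in\{\phi,\chi\}$, write $F_\ell(x)=\ell^{-d}F(x/\ell)$, and let $\tau=\ell^\alpha$. Then
\begin{equation}\label{ker}
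|\nabla^k(F_\ell*\nu^{*j})|\le K(\tau+j)^{-k/\alpha}q_{\tau+j},\qquad j\ge0,\quad0\le k\le3.
\end{equation}
For $j=0$ this follows from $q\ge\omega/K$. In general, differentiate $F_\ell$ if $j\le\tau$, and use \eqref{grad} if $j>\tau$.

\begin{proof}[{\bf Proof of Theorem 2.}]
Let $\lambda$ be the law of $Y+D'$. Note that $\E D'=0$, $|D'|\le2r$ and $\E|D'|^2\le Kr^{2-\alpha}$. We apply Lindeberg's replacement method in the norms
$$\|f\|_{(t)}=\sup_x\frac{|f(x)|+t^{1/\alpha}|\nabla f(x)|}{q_t(x)}.$$
By \eqref{time}, norms with comparable indices are comparable. Differentiating the factor with the larger index gives
\begin{equation}\label{alg}
\|f*g\|_{(s+t)}\le2^{1/\alpha}\|f\|_{(s)}\|g\|_{(t)}.
\end{equation}

\smallskip
\emph{Step 1: one summand.} For smooth $f$, bounded together with its derivatives, define
$$\mathcal Jf(x)=\E\Big[D'\int_0^1f(x-Y-sD')\,ds\Big].$$
The operator $\mathcal J$ commutes with derivatives, and $\dv\mathcal Jf=(\nu-\lambda)*f$. For $t\ge r^\alpha$, put $h(t)=\E[|D'|\min\{1,t^{-1/\alpha}(|Y|+|D'|)\}]$. We claim that
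\begin{equation}\label{one}
|\mathcal Jf|\le K\big(h(t)+r/t\big)\|f\|_{(t)}\,q_t.
\end{equation}
As $\E D'=0$, we may subtract $f(x)$ inside the integral. On $\{|Y|\le t^{1/\alpha}\}$ we have $|Y|+|D'|\le3t^{1/\alpha}$. There the mean value theorem and \eqref{shift} give a contribution of at most $Kh(t)\|f\|_{(t)}q_t(x)$. On $\{|Y|>t^{1/\alpha}\}$, the subtracted term obeys the same bound. The other term is at most $Kr\|f\|_{(t)}q_t(x-Y)$, and \eqref{jump} applies to it. This proves \eqref{one}.

The second moment of the minimum in $h(t)$ is at most $K/t$. By the Cauchy--Schwarz inequality, for $t\ge r^\alpha$,
\begin{equation}\label{cs}
h(t)\le K(\E|D'|^2/t)^{1/2},\qquad h(t)+r/t\le Kr^{1-\alpha/2}t^{-1/2}.
\end{equation}

\smallskip
\emph{Step 2: the truncated errors.} Let $\ell=Ar$ and $\tau=\ell^\alpha$, with $A\ge1$ to be chosen. Put
$$f_k=\lambda^{*k}*\phi_\ell,\qquad e_j=(\lambda-\nu)*\chi_\ell*\nu^{*j}.$$
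Apply \eqref{one} to the first and second derivatives of $\chi_\ell*\nu^{*j}$. By \eqref{ker} and \eqref{cs},
$$\sum_{j\ge0}\|e_j\|_{(\tau+j)}\le Kr^{1-\alpha/2}\sum_{j\ge0}(\tau+j)^{-1/2-1/\alpha}\le KA^{\alpha/2-1}.$$
The series converges because $\alpha<2$. Telescoping, and using $\phi_\ell=\phi_\ell*\chi_\ell$, we have
$$f_k=\phi_\ell*\nu^{*k}+\sum_{j<k}f_{k-1-j}*e_j.$$
The index $2\tau+k-1$ lies between $\tau+k$ and $2(\tau+k)$. So \eqref{ker} and \eqref{alg} give
$$\|f_k\|_{(\tau+k)}\le K_0+K_0A^{\alpha/2-1}\max_{i<k}\|f_i\|_{(\tau+i)},$$
with $K_0$ independent of $A$. Fix $A$ so that $K_0A^{\alpha/2-1}\le1/2$. By induction, $\|f_k\|_{(\tau+k)}\le2K_0$ for all $k\ge0$. Since $\phi$ is bounded below on the unit ball,
\begin{equation}\label{ball}
\lambda^{*k}(B(x,\ell))\le K\ell^dq_{\tau+k}(x).
\end{equation}

Now $1\le\tau\le A^\alpha n$. Hence $\|f_k*\nu^{*(n-1-k)}\|_{(n)}\le K$ for $0\le k<n$, by \eqref{grad} and \eqref{alg}. Telescoping again,
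$$(q_n-\lambda^{*n})*\phi_\ell=\dv J,\qquad J=\sum_{k<n}\mathcal J\big(f_k*\nu^{*(n-1-k)}\big).$$
By \eqref{one} and \eqref{h2}, $|J|\le K(nh(n)+r)q_n\le Krq_n$. Let $\Gamma_1=(q_n-\lambda^{*n})\otimes\phi_\ell$. In view of \eqref{ball}, we have shown that
\begin{equation}\label{first}
q_n-\lambda^{*n}=\dv J+\Gamma_1^0-\Gamma_1^1,\qquad|J|\le K\ell q_n,\qquad[\Gamma_1]_{\ell,n}\le K.
\end{equation}

\smallskip
\emph{Step 3: the large errors.} Write $S_n-nm_r=\Sigma+\Delta$, where
$$\Sigma=\sum_{i\le n}(Y_i+D'_i),\qquad\Delta=\sum_{i\le n}D_i\one_{\{|D_i|>r\}},$$
and $D_i'$ is obtained from $D_i$ as $D'$ is from $D$. For $j\ge0$, let $N_j$ be the number of $i\le n$ with $|D_i|>2^jr$. We first show that, for $1\le k\le n$,
\begin{equation}\label{count}
\PP(N_j\ge k,\ |\Sigma-x|\le\ell)\le\frac{K^k}{k!}\,2^{-j\alpha(k-2M)}\ell^dq_n(x).
\end{equation}
Let $t=2^{j\alpha}n$ and $\lambda_j=\PP(Y+D'\in\cdot\,,\ |D|>2^jr)$. By \eqref{h1}, the mass of $\lambda_j$ is at most $1/t$. Using \eqref{shift} on $\{|Y|\le t^{1/\alpha}\}$, and \eqref{shift} and \eqref{jump} on its complement, we get $\lambda_j*q_t\le(K/t)q_t$.

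By a union bound and \eqref{ball}, the left side of \eqref{count} is at most
$$K\ell^d\,\frac{n^k}{k!}\,\lambda_j^{*k}*q_{\tau+n-k}(x).$$
Since $n/(k+1)\le\tau+n-k\le Kn$, inequality \eqref{time} gives
$$q_{\tau+n-k}\le K(k+1)^M2^{j\alpha M}q_t,\qquad q_t\le K2^{j\alpha M}q_n.$$
Combining these bounds proves \eqref{count}.

Let $D^*=\max_{i\le n}|D_i|$. Suppose that $\Delta\ne0$, and let $j^*$ be the largest index with $N_{j^*}\ge1$. Choose $j\le j^*$ to maximize $2^{j/2}N_j$, and put $k=N_j$. Then
$$|\Delta|\le\sum_{i\le j^*}2^{i+1}rN_i\le7k\,2^{(j+j^*)/2}r.$$
We also have $2^{j^*}r<D^*$ and $2^{j^*/2}\le2^{j/2}k$. Therefore
\begin{equation}\label{delta}
|\Delta|\le7kD^*\qquad\mbox{and}\qquad|\Delta|\le7k^22^jr.
\end{equation}
Fix an integer $k_0$ with $\alpha(k_0-2M)\ge L+1$. Let $\mathcal E=\{|\Delta|>7k_0D^*\}$, and let $\Gamma_2$ be the law of $(\Sigma,\Delta)$ restricted to the event $\mathcal E$. On this event, \eqref{delta} holds for some $j$ with $k=N_j>k_0$. By \eqref{count},
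$$[\Gamma_2]_{\ell,n}\le\sum_{j\ge0}\sum_{k>k_0}(1+7k^22^j)^L\,\frac{K^k}{k!}\,2^{-j(L+1)}\le K.$$

\smallskip
\emph{Step 4: conclusion.} The vector $\Sigma'=\Sigma+\Delta\one_{\mathcal E}$ has law $\eta=\lambda^{*n}-\Gamma_2^0+\Gamma_2^1$. By \eqref{first}, Lemma 2 applies with $t=n$ and $\Gamma=\Gamma_1+\Gamma_2$, and gives $W_\infty(\eta,q_n)\le Kr$. Disintegrating a corresponding coupling, we construct on an extension of the space a vector $Z_n\sim\nu$ with $|\Sigma'-n^{1/\alpha}Z_n|\le Kr$. Finally,
$$|S_n-nm_r-\Sigma'|=|\Delta|\one_{\mathcal E^c}\le7k_0D^*.$$
This proves \eqref{main}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem 3.}]
The hypotheses imply $\E|D|^\alpha<\infty$. Fix $\varepsilon\in(0,1)$, and let $r=\varepsilon n^{1/\alpha}$. Condition \eqref{h1} holds for large $n$ because $t^\alpha\PP(|D|>t)\to0$. By dominated convergence, $\E|D'|^2=o(r^{2-\alpha})$, so \eqref{cs} gives \eqref{h2} for large $n$.

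Next, $n|m_r-b|=o(r)$. For $\alpha\ge1$, this follows from $|m_r-b|\le r^{1-\alpha}\E[|D|^\alpha;|D|>r]$. For $\alpha<1$, both $m_r$ and the constant $b$ are $o(r^{1-\alpha})$.

Theorem 2 now gives a constant $K\ge1$, independent of $\varepsilon$, such that for large $n$
$$T_c(\mu_n,\nu)\le C(K\varepsilon)+n\E\big[C(Kn^{-1/\alpha}|D|);\,|D|>r\big].$$
There is $K_\varepsilon$ such that $C(u)/u^\alpha\le K_\varepsilon C(v)/v^\alpha$ whenever $K\varepsilon\le u\le v$ and $v\ge x_0$. Take $u=Kn^{-1/\alpha}|D|$ and $v=\delta|D|$. For large $n$, the last term is then at most
$$K_\varepsilon(K/\delta)^\alpha\,\E\big[C(\delta|D|);\,|D|>r\big],$$
which tends to zero. Let $n\to\infty$, and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem 4 and Corollary 1.}]
(ii) Take $r=An^{1/\alpha}\varepsilon_n$, with a constant $A\ge1+\|D\|_p$. For large $n$ we have $1\le r\le n^{1/\alpha}$ and $r\ge n^{1/p}\|D\|_p$. The last inequality implies \eqref{h1}, as well as
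$$n|m_r-b|\le r,\qquad\Big\|\max_{i\le n}|D_i|\Big\|_p\le r.$$
The variable $V=|Y|+|D|+\E|D|$ satisfies $\PP(V>t)\le Kt^{-\alpha}$. By H\"older's inequality and integration of this tail bound, the left side of \eqref{h2} is at most
$$2n\|D\|_p\,\big\|\min(1,n^{-1/\alpha}V)\big\|_{p'}\le Kn^{1/\alpha}\varepsilon_n,$$
with $K$ independent of $A$. So \eqref{h2} holds if $A$ is large, and (ii) follows from \eqref{main}.

\smallskip
(i) Condition (c) implies (a), by Theorem 3 if $p<\infty$ and by (ii) if $p=\infty$. Clearly (a) implies (b). Assume (b). Then there is a pair $(U,V)$ with $U\sim\nu^{*m}$, $U+V\sim\mu^{*m}$ and $\|V\|_p<\infty$. We take an $m$th convolution root of this coupling at low frequencies. The use of analytic functions in a weighted convolution algebra is in the spirit of Chover, Ney and Wainger \cite{CNW}.

Let $\ell$ be large and $\tau=\ell^\alpha\ge m$. If $p<\infty$, put $w=1$. If $p=\infty$, put $w(z)=(1+|z|/\ell)^L$ and require $\ell\ge\|V\|_\infty$. Define signed measures on pairs $(y,z)$ as follows. If $|u|+|v|>\ell$, let
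$$G_{u,v}=\chi_\ell(\cdot-u)\otimes\delta_v-\chi_\ell\otimes\delta_0.$$
If $|u|+|v|\le\ell$, let
$$G_{u,v}=\big(\chi_\ell(\cdot-u)-\chi_\ell\big)\otimes\delta_0
+\phi_\ell(y)\big[\chi_\ell(y+z-u-v)-\chi_\ell(y+z-u)\big]dy\,dz.$$
In both cases $G_{u,v}^0=\chi_\ell(\cdot-u)-\chi_\ell$ and $G_{u,v}^1=\chi_\ell(\cdot-u-v)-\chi_\ell$. So $G=\E G_{U,V}$ satisfies
$$G^0=\chi_\ell*(\nu^{*m}-\delta_0),\qquad G^1=\chi_\ell*(\mu^{*m}-\delta_0).$$

Let $w|G|$ denote the measure $w(z)\,d|G|(y,z)$. Since $\phi$ and $\chi$ are Schwartz functions, $(w|G_{U,V}|)^0$ is almost surely at most $K(q_\tau(\cdot-U)+q_\tau)$ in the first case, and at most $K\ell^{-1}(|U|+|V|)q_\tau$ in the second. By \eqref{shift} and \eqref{jump},
$$(w|G|)^0\le K\Big(\E\min\{1,(|U|+|V|)/\ell\}+m/\tau\Big)q_\tau,$$
with $K$ independent of $\ell$. Fix $\ell$ so that the right side is at most $q_\tau/2$. From now on, constants may depend on $\ell$.

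The total variation of $G$ is at most $1/2$, so we can define
$$\Gamma=(\phi_\ell\otimes\delta_0)*\sum_{k\ge0}\binom{1/m}{k}G^{*k}.$$
As $w$ is submultiplicative, \eqref{time} gives
\begin{equation}\label{root}
(w|\Gamma|)^0\le K\sum_{k\ge0}2^{-k}q_{(k+1)\tau}\le Kq.
\end{equation}
On $B(0,1/\ell)$, the Fourier transform of $G^1$ is $\widehat\mu^{\,m}-1$, and its modulus is at most $1/2$. There the binomial series is a continuous, non-vanishing $m$th root of $\widehat\mu^{\,m}$ that equals one at the origin. It therefore equals $\widehat\mu$. The same reasoning applies to $\nu$, and so
$$\Gamma^0=\nu':=\nu*\phi_\ell,\qquad\Gamma^1=\mu':=\mu*\phi_\ell.$$
It remains to pass from this signed coupling to a true one.

Suppose that $p=\infty$. Choose $R$ with $\mu^{*(m-1)}(B(0,R))\ge1/2$. Then
$$\mu(B(x,\ell))\le2\mu^{*m}(B(x,\ell+R))\le2\nu^{*m}(B(x,2\ell+R))\le Kq(x).$$
Together with \eqref{root}, this shows that $\widetilde\Gamma=\Gamma+(\nu-\mu)\otimes\phi_\ell$ has $[\widetilde\Gamma]_{\ell,1}<\infty$. Also $\widetilde\Gamma^0-\widetilde\Gamma^1=\nu-\mu$. Lemma 2, with $J=0$, gives (c).

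Suppose that $p<\infty$. We have $\int|z|^pd|G|<\infty$ and $\int|z|^pd|G^{*k}|\le k^p2^{1-k}\int|z|^pd|G|$. Hence $\int|z|^pd|\Gamma|<\infty$. Write $\approx$ between finite positive measures of equal mass that are at finite $W_p$-distance; this is an equivalence relation, preserved under addition. The Jordan decomposition $\Gamma=\Gamma_+-\Gamma_-$ gives
$$\nu'+\Gamma_-^0=\Gamma_+^0\approx\Gamma_+^1=\mu'+\Gamma_-^1\approx\mu'+\Gamma_-^0.$$
By \eqref{root} and \eqref{shift}, $\Gamma_-^0\le K\nu'$. Add $K\nu'-\Gamma_-^0$ to both ends, and divide by $K+1$. This gives $\eta_0\approx\eta_1$, where
$$\eta_k=\vartheta^k\nu'+(1-\vartheta^k)\mu',\qquad\vartheta=K/(K+1).$$
Since $\eta_{k+i}=\vartheta^k\eta_i+(1-\vartheta^k)\mu'$ for $i=0,1$, we have $W_p(\eta_k,\eta_{k+1})\le\vartheta^{k/p}W_p(\eta_0,\eta_1)$. Summing over $k$, and using the lower semicontinuity of $W_p$, we get $\nu'\approx\mu'$. As $\phi_\ell$ has all moments, (c) follows.

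\smallskip
(iii) If $\alpha<1$, let $X$ be a point of ${\bf Z}^d$ nearest to $Y$. Then $\mu_n$ is carried by a translate of $n^{-1/\alpha}{\bf Z}^d$, while $q>0$ everywhere. So $W_\infty(\mu_n,\nu)\ge n^{-1/\alpha}/2$.

For $\alpha\ge1$, fix a unit vector $u$ and write $|\widehat\nu(su)|=e^{-a|s|^\alpha}$, with $a>0$. We use the bound $W_\infty(\mu_n,\nu)\ge e^{-a}-|\widehat{\mu_n}(u)|$, whose right side does not depend on $b$.

If $\alpha>1$, let $X=Y\pm u$, with an independent fair sign. Then
$$e^{-a}-|\widehat{\mu_n}(u)|=e^{-a}\big(1-\cos^n(n^{-1/\alpha})\big)\sim\tfrac12e^{-a}n^{1-2/\alpha}.$$

If $\alpha=1$, then $\langle u,Y\rangle$ minus its median is a Cauchy variable $\zeta$ with scale $a$. Let $X=Y+\operatorname{sgn}(\zeta)u$. As $s\downarrow0$, we have $\E\sin(s|\zeta|)=(2a/\pi)s\log(1/s)+O(s)$, and so
$$|\widehat\mu(su)|=\E\cos\big(s(|\zeta|+1)\big)=e^{-as}\Big(1-\frac{2a}\pi s^2\log\frac1s+O(s^2)\Big).$$
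Taking $s=1/n$ gives $e^{-a}-|\widehat{\mu_n}(u)|\sim(2a/\pi)e^{-a}n^{-1}\log n$.

\smallskip
For Corollary 1, let $w_n=W_\infty(\mu_n,\nu)$, and let $w_n\le\delta\le1$. Then $\mu_n(B(x,\delta))$ lies between the two values $\nu(B(x,\delta\pm w_n))$. By \eqref{shift}, these values differ by at most $Kw_n\delta^{d-1}q(x)$, while $\nu(B(x,\delta))\ge\delta^dq(x)/K$. Now apply (ii).
\end{proof}

\begin{proof}[{\bf Proof of Theorem 5 and Corollary 2.}]
The law of $\langle u,Y\rangle$ is infinitely divisible, and its L\'evy measure vanishes on $(0,\infty)$. Hence $\E e^{s\langle u,Y\rangle}<\infty$ for all $s>0$ (\cite{Sato}, Theorem 25.17). Put
$$\Lambda(s)=\frac1s\log\frac{\E e^{s\langle u,X_1\rangle}}{\E e^{s\langle u,Y\rangle}},\qquad s>0.$$
Comparing the exponential moments of $S_n-nb$ and of $\nu^{*n}$ under a bounded coupling gives
$$|\Lambda(s)-\langle u,b\rangle|\le n^{1/\alpha-1}W_\infty(\mu_n,\nu).$$
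If $\Lambda$ is infinite somewhere, all these distances are infinite. Otherwise, the hypothesis and the uniqueness theorem for Laplace transforms give $s_1,s_2$ with $\Lambda(s_1)\ne\Lambda(s_2)$. Theorem 5 follows with $\delta=|\Lambda(s_1)-\Lambda(s_2)|/2$.

We turn to Corollary 2. If $\alpha<1$, take $b=0$; the termwise coupling gives $W_\infty(\mu_n,\nu)\le n^{1-1/\alpha}W_\infty(\mu,\nu)\to0$. If $\alpha=1$, strict stability forces $\int\theta\,\sigma(d\theta)=0$ (\cite{Sato}, Theorem 14.7). As the support of $\sigma$ spans $\R^d$, the law $\nu$ is then non-extremal. Theorem 4 covers this case and the non-extremal case $1<\alpha<2$. In the remaining cases, choose $u$ as in Theorem 5, and apply that theorem to $X_1=Y\pm u$, with an independent fair sign.
\end{proof}

\end{document}
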